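# A note on the two halves of the SPR chain on rooted phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subtree prune and regraft (SPR) chain of Spade, Herbei and Kubatko factors into two Markov chains on rooted binary trees with $n$ labelled leaves, each with uniform stationary distribution. The first moves a random subtree to the root, and the second is its time reversal. We find their $t$-step transition matrices exactly. Both chains are diagonalizable, with explicit eigenvalues and multiplicities, and both have relaxation time $n-1$ for $n\ge4$. The first mixes in $n\log n+O(n)$ steps from every tree. The second mixes in $n\log\gamma+O(n)$ steps from a tree with $\gamma$ cherries. We also identify the limit profiles of the total variation distance.

*Keywords:* Markov chains, Phylogenetic trees, Relaxation time, Cutoff, Limit profile

## 1. Introduction

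The ancestry of a group of species is usually drawn as a rooted binary tree with one leaf for each species. There are too many such trees to list, so statistical methods explore them by random rearrangements. One standard rearrangement, the SPR move, detaches a subtree and inserts it elsewhere. The number of moves needed to forget the initial tree is a basic measure of the cost of this exploration.

Aldous (2000) studies the chain on unrooted trees that moves one leaf at a time. Schweinsberg (2002) shows that its relaxation time has order $n^2$, and Féray and Teyssier (2026) prove the same for its mixing time. The latter authors also ask for precise results on SPR dynamics. Diaconis and Holmes (2002) obtain the spectrum and cutoff for a different walk, defined by coding trees as perfect matchings. Fulman (2009) and Féray and Rivera-Lopez (2025) give exact analyses of chains that remove and add single leaves of unlabelled trees.

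Spade et al. (2014) bound the relaxation time of an SPR chain on rooted trees. Their chain has an unusual convention: after an edge is cut, either part may be attached to the other. This convention makes the chain a product of two Markov chains on the same tree space, just as the random-to-random card shuffle is the product of the random-to-top and top-to-random shuffles. We ask how fast each factor mixes on its own. We know of no earlier treatment of this question.

The closest results concern other state spaces. Aldous and Diaconis (1986) prove cutoff for the top-to-random shuffle. Diaconis et al. (1992) find its spectrum and limit profile by expanding its powers in operators that move $k$ cards at once, and we adapt that idea to trees. Our first factor is also a binary analogue of the chain of Aldous (1990) and Broder (1989) on vertex-labelled trees. Its eigenvalues are studied by Athanasiadis (1996) and its scaling limit by Evans et al. (2006). The similarly named chains of Dobrow and Fill (1995) and Björner (2009) rotate search trees and reorder children, respectively.

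In this note we solve both factors. Section 3 gives their common spectrum, and Section 4 gives their mixing times from every starting tree. The first factor needs about $n\log n$ steps wherever it starts. The second can be much faster. From a caterpillar, its distance to stationarity after $t$ steps is $\min(1,4e^{-t/n})+o(1)$.

## 2. Background and notation

Let $n\ge3$ and $m=n-1$. The set $\mathsf T_n$ of rooted binary trees with leaves $1,\dots,n$ has $c_n=(2n-3)!!$ elements, each with $m$ internal nodes and $2m$ edges. Let $\pi$ be the uniform distribution on $\mathsf T_n$. Roots are drawn at the top. We write $\delta_x(a)$ for the depth of the leaf $a$ in $x$, and $d_x(a,a')$ for the number of edges between two leaves. A *cherry* is a pair of sibling leaves, and $\gamma(x)$ is the number of cherries of $x$. A *caterpillar* is a tree with one cherry. We put $(s)_k=s(s-1)\cdots(s-k+1)$, and we often use the identity $\sum_a2^{-\delta_x(a)}=1$.

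Cutting an edge $e$ of $x$ and suppressing its upper endpoint leaves two rooted trees. Let $x^e$ be the tree obtained by joining them under a new root. The *random-to-root* chain $\mathbf U$ moves from $x$ to $x^e$, with $e$ uniform. This is the third move in Fig. 1 of Spade et al. (2014). For example, cutting above $(1,2)$ takes $(((1,2),3),(4,5))$ to $((1,2),(3,(4,5)))$.

The *root-to-random* chain $\mathbf D$ separates the two subtrees below the root, each keeping the edge above it. It selects one of the $2m$ edges uniformly, and attaches to that edge the subtree that does not contain it. Let $\mathbf P_1$ be the SPR transition matrix of Spade et al. (2014).

**Lemma 1.** *We have $\mathbf P_1=\mathbf U\mathbf D$ and $\mathbf D=\mathbf U^{\mathsf T}$. In particular, $\pi$ is stationary for both factors.*

The first identity is the definition of $\mathbf P_1$, once the two trees left by the cut are identified with $x^e$. For the second, fix $z$. A pair $(x,e)$ with $x^e=z$ is specified by saying which root subtree of $z$ was pruned, and from which edge of the other. These are exactly the $2m$ choices in a step of $\mathbf D$ from $z$.

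For $\mathbf P\in\{\mathbf U,\mathbf D\}$, the mixing time from $x$ is
$$t^{\mathbf P}_{\rm mix}(x,\epsilon)=\min\{t:\|\mathbf P^t(x,\cdot)-\pi\|_{TV}<\epsilon\}.$$
The *separation distance* $\max_y\{1-c_n\mathbf P^t(x,y)\}$ is an upper bound for the total variation distance. The *relaxation time* is $1/(1-\lambda_*)$, where $\lambda_*$ is the largest modulus of an eigenvalue other than 1.

## 3. Eigenvalues and relaxation time

### 3.1. Cutting and reassembling

A *$k$-cut* of $x$ is a set of $k$ edges with distinct upper endpoints. There are $2^k\binom mk$ of them. Deleting these edges and suppressing all nodes with one child leaves $k+1$ rooted binary trees, called *pieces*. One piece hangs from each deleted edge, and the remaining one is the *root piece*.

A *frame* is a pair $\alpha=(\tau,h)$, where $\tau$ is an unlabelled plane rooted binary tree and $h$ is a leaf of $\tau$. Let $k=k(\alpha)$ be the number of internal nodes of $\tau$, and let $b=b(\alpha)$ be the number of cherries that do not contain $h$. There are $\binom{2k}k$ frames with $k$ internal nodes. Since $\tau$ has $k$ leaves besides $h$,
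$$2b\le k. \tag{1}$$

Given a $k$-cut, a *placement* is a bijection from the pieces to the leaves of $\tau$ that sends the root piece to $h$. Substituting the pieces for the leaves, and forgetting the plane order, produces an element of $\mathsf T_n$. Let $B_\alpha(x,y)$ count the pairs, consisting of a $k$-cut of $x$ and a placement, that produce $y$. The rows of $B_\alpha$ sum to $2^k(m)_k$. Also $B_\alpha=I$ if $k=0$, and $B_\alpha=0$ if $k>m$. Put $M=2m\mathbf U$.

**Lemma 2.** *Let $\tau^h$ be obtained from $\tau$ by giving $h$ two children $h_0,h_1$. Then*
$$MB_{\tau,h}=(k-1)B_{\tau,h}+\sum_{h'}B_{\tau,h'}+\tfrac12\big(B_{\tau^h,h_0}+B_{\tau^h,h_1}\big),$$
*where $h'$ runs over all leaves of $\tau$.*

*Proof.* Row $x$ of the left side counts the choices of an edge $e$ of $x$, a $k$-cut of $x^e$, and a placement. Let $\bar e$ be the other edge below the upper endpoint of $e$. We regard the move as carrying this endpoint to the top, so that in $x^e$ the edge $e$ leads to the pruned subtree and $\bar e$ leads to the remainder. Every other internal node keeps its two downward edges. This identifies the edges of $x^e$ with those of $x$.

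Let $C$ be a cut containing neither $e$ nor $\bar e$. In the cut $C\cup\{e\}$ of $x$, call the root piece $V$ and the piece hanging from $e$ $W$. There are three kinds of $k$-cuts of $x^e$.

(a) The cut $C$ has the same pieces, except that $V$ and $W$ are joined to form the root piece. Placing this piece at $h$ amounts to placing $V$ at $h_0$ and $W$ at $h_1$. These cuts contribute $B_{\tau^h,h_0}$, which equals $B_{\tau^h,h_1}$.

(b) The cut $C\cup\{e\}$ has the same pieces, with root piece $V$. Each $k$-cut of $x$ arises for $k$ choices of $e$, so these cuts contribute $kB_{\tau,h}$.

(c) The cut $C\cup\{\bar e\}$ has the same pieces, with root piece $W$. As $e$ ranges over a fixed $k$-cut of $x$, each bijection that does not send $V$ to $h$ occurs once. These cuts contribute $\sum_{h'\ne h}B_{\tau,h'}$. ∎

**Lemma 3.** *As rational functions of $s$,*
$$(sI-M)^{-1}=\sum_\alpha g_{k(\alpha),b(\alpha)}B_\alpha,\qquad g_{k,b}=\frac{2^{b-k}\,b!}{(s)_k\prod_{i=k-b}^{k}(s-2i)}. \tag{2}$$

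*Proof.* Write $g(\alpha)=g_{k(\alpha),b(\alpha)}$, and multiply the sum on the left by $sI-M$. The frame with $k=0$ receives the coefficient $sg_{0,0}=1$. By Lemma 2, it remains to check for $k\ge1$ that
$$(s-k+1)g(\tau,h)-\sum_{h'}g(\tau,h')=\begin{cases}\frac12g(\alpha^-)&\text{if $h$ lies in a cherry},\\0&\text{otherwise.}\end{cases} \tag{3}$$
Here $\alpha^-$ is obtained by contracting that cherry to a marked leaf.

Let $\tau$ have $\gamma$ cherries. Its $2\gamma$ leaves in cherries have weight
$$g_{k,\gamma-1}=g_{k,\gamma}\Big(1+\frac{s-2k}{2\gamma}\Big),$$
and its other leaves have weight $g_{k,\gamma}$. Hence $\sum_{h'}g(\tau,h')=(s-k+1)g_{k,\gamma}$, which proves the second case. In the first case, the left side of (3) equals
$$\frac{(s-k+1)(s-2k)}{2\gamma}\,g_{k,\gamma}=\tfrac12g_{k-1,\gamma-1}=\tfrac12g(\alpha^-).\qquad∎$$

### 3.2. The spectrum

Let $A_j$ be the number of perfect matchings of $\{1,\dots,2m\}$ with exactly $j$ pairs of the form $\{i,i+1\}$. These numbers go back to Kreweras and Poupard (1978). Put $\Delta_j=A_j-A_{j+1}$ for integers $j\ge0$, and $\Delta_j=0$ when $j$ is not an integer.

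**Theorem 1.** *The matrices $\mathbf U$ and $\mathbf D$ are diagonalizable. Their eigenvalues lie in $\{r/(2m):r=0,\dots,2m\}$, and $r/(2m)$ has multiplicity*
$$\mu(r)=(r+1)\Delta_{r+1}+\Delta_{r/2}.$$
*For $n\ge4$, both chains have relaxation time $n-1$.*

*Proof.* By (1), the numbers $0,\dots,k-1$ and $2k-2b,2k-2b+2,\dots,2k$ are distinct. Thus the resolvent (2) has only simple poles, all in $\{0,\dots,2m\}$, and $M$ is diagonalizable. The multiplicity of $r$ is the residue at $r$ of the trace of (2).

Let $F_k$ count the sequences of $k+1$ rooted binary trees whose leaf sets partition $\{1,\dots,n\}$. The exponential generating function of a single tree satisfies $T=z+T^2/2$, so Lagrange inversion gives
$$F_k=\frac{(k+1)(2m-k)!}{2^{m-k}(m-k)!}.$$
Substitute such a sequence into $\tau$ to obtain a tree $x$. A cut of $x$ has these trees as its pieces exactly when it contains one edge below each internal node of $\tau$ and no other edge. Requiring the root piece to be the tree at $h$ fixes the choice at each ancestor of $h$. Therefore
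$$\operatorname{tr}B_{\tau,h}=F_k\,2^{k-\delta_\tau(h)}.$$

Let $G_k$ and $H_k$ be the sums of $g(\tau,h)$ and of $2^{k-\delta_\tau(h)}g(\tau,h)$ over the frames with $k$ internal nodes. Summing (3) with the corresponding weights gives
$$(s-2k)G_k=G_{k-1},\qquad (s-k+1)H_k=2^kG_k+H_{k-1},$$
with $G_0=H_0=1/s$. By induction, $2^{k+1}G_k=1/(s/2)_{k+1}$ and $(s+2)H_k=2^{k+1}G_k+1/(s)_k$. It follows that
$$\operatorname{tr}(sI-M)^{-1}=\frac1{s+2}\sum_{k=0}^mF_k\left(\frac1{(s/2)_{k+1}}+\frac1{(s)_k}\right).$$
The residue at $r$ is
$$\frac{2E_{r/2}+(r+1)E_{r+1}}{r+2},\qquad E_j=\sum_{k=j}^m\frac{(-1)^{k-j}F_k}{j!\,(k-j)!},$$
with $E_{r/2}=0$ for odd $r$.

The number of matchings with $k$ marked pairs of the form $\{i,i+1\}$ is $\binom{2m-k}k(2m-2k-1)!!=F_k/(k+1)!$. Hence $A(z)=\sum_jA_jz^j$ equals $\sum_kF_k(z-1)^k/(k+1)!$, and
$$\sum_jE_jz^j=\sum_k\frac{F_k}{k!}(z-1)^k=\frac{d}{dz}\big[(z-1)A(z)\big].$$
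Thus $E_j=(j+1)\Delta_j$, which gives the formula for $\mu(r)$.

Finally, $A_m=1$ and $A_{m-1}=\binom m2$. So $\mu(2m)=1$, $\mu(2m-1)=0$ and $\mu(2m-2)=n(n-3)/2$. For $n\ge4$ this gives $\lambda_*=1-1/m$. ∎

For $n=5$, the matrix $8\mathbf U$ has eigenvalues $8,6,4,3,2,1,0$, with multiplicities $1,5,15,4,35,30,15$. The theorem also determines the rank of the SPR chain. Since $\mathbf P_1=\mathbf U\mathbf U^{\mathsf T}$, its kernel has dimension $\mu(0)=A_0-A_2$.

## 4. Mixing times

### 4.1. The distribution after $t$ steps

Let $\sigma_k$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-i/(2m)$, $0\le i<k$. For $j+b\le m$, let $p_t(j,b)$ be the probability that $\sigma_{m-j}\le t$ and that, in $t-\sigma_{m-j}$ independent uniform draws from $m$ coupons, $j$ specified coupons are all missed while $b$ other specified coupons all appear. This probability is nonincreasing in $b$. We abbreviate $p_t(0,b)$ to $p_t(b)$. The $b$ events that a given coupon is the only one missing among $b$ are disjoint and equally likely, so
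$$0\le p_t(b-1)-p_t(b)\le1/b. \tag{4}$$

Let $\bar B_\alpha=B_\alpha/(2^k(m)_k)$. This is the transition matrix that uses a uniform cut and a uniform placement.

**Lemma 4.** *For every $t\ge0$,*
$$\mathbf U^t=\sum_{k=0}^m\frac{(m)_k}{(2m)_k}\sum_{\alpha:\,k(\alpha)=k}p_t\big(m-k,b(\alpha)\big)\,\bar B_\alpha. \tag{5}$$

*Proof.* Put $s=2m/z$, so that $\sum_tz^t\mathbf U^t=s(sI-M)^{-1}$. We have $\mathbb Ez^{\sigma_k}=(2m)_k/(s)_k$. By inclusion–exclusion, the coupon event has probability $\sum_l(-1)^l\binom bl((k-l)/m)^u$ after $u$ draws. Its generating function in $u$ is
$$\sum_{l=0}^b(-1)^l\binom bl\frac{s}{s-2k+2l}=\frac{s\,2^b\,b!}{\prod_{i=k-b}^k(s-2i)}.$$
The coefficient of $\bar B_\alpha$ in (5) therefore has generating function $2^k(m)_k\,s\,g_{k,b}$, in agreement with (2). ∎

We record two facts about (5). First, for $k=m-j$ with $j$ fixed,
$$\kappa_j:=\binom{2k}k\frac{(m)_k}{(2m)_k}=\binom{m+j}j\frac{\binom{2k}k}{\binom{2m}m}\sim\frac{(m/4)^j}{j!},\qquad\kappa_0=1. \tag{6}$$
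Second, frames with placements correspond bijectively to plane trees whose leaves are labelled by the pieces. This gives the following.

(∗) For a fixed $k$-cut, a uniform frame and a uniform placement produce each of the $c_{k+1}$ ways of joining the pieces with equal probability.

**Lemma 5.** *As $n\to\infty$, the following hold.*

(i) *If $b\to\infty$, $b\le n/2$ and $t=n\log(4b)+cn+o(n)$, then for fixed $j$,*
$$p_t(j,b)\ge(1-o(1))\,(4e^{-t/n})^j\exp(-e^{-c}).$$

(ii) *Uniformly in $1\le b\le n/2$ and $t\ge0$, we have $p_t(b)=(1-4e^{-t/n})_+^b+o(1)$.*

*Proof.* The variable $\sigma_{m-j}$ has mean $m\log4+O(1)$ and variance at most $2m$. So it lies within $m^{2/3}$ of $m\log4$ with probability tending to 1.

In (i), condition on such a value. There are then $u=n\log b+cn+o(n)$ draws. The $j$ coupons are missed with probability $(1-j/m)^u\sim(4e^{-t/n})^j$. Given this, the number missed among the other $b$ has factorial moments $(b)_l(1-l/(m-j))^u\to e^{-cl}$. It is therefore zero with probability tending to $\exp(-e^{-c})$. This proves (i), and shows that $p_t(b)\to\exp(-e^{-c})$.

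If $b$ is fixed and $t/n\to v$, the same concentration gives $p_t(b)\to(1-4e^{-v})_+^b$. In each regime, the two expressions in (ii) are monotone in $t$ and converge to the same continuous distribution function. Their difference thus tends to zero uniformly in $t$. Every sequence of values of $b$ has a subsequence in one of the two regimes, which proves (ii). ∎

### 4.2. The root-to-random chain

Put $\Psi_\gamma(t)=1-(1-4e^{-t/n})_+^\gamma$.

**Theorem 2.** *As $n\to\infty$, the following hold.*

(i) *Uniformly in $y\in\mathsf T_n$ and $t\ge0$,*
$$\max_x\{1-c_n\mathbf D^t(y,x)\}=\Psi_{\gamma(y)}(t)+o(1).$$

(ii) *If $\gamma(y_n)=o(n)$, then uniformly in $t\ge0$,*
$$\|\mathbf D^t(y_n,\cdot)-\pi\|_{TV}=\Psi_{\gamma(y_n)}(t)+o(1).$$

*Proof.* Let $\{a_i,a_i'\}$, $1\le i\le\gamma$, be the cherries of $y$. Recall that $\mathbf D^t(y,x)=\mathbf U^t(x,y)$, and let $L(x,y)$ be the term $k=m$ of (5).

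The pieces of a uniform $m$-cut are single leaves, and the root piece is $a$ with probability $2^{-\delta_x(a)}$. A frame that then produces $y$ has $b=\gamma-1$ if $a$ lies in a cherry of $y$, and $b=\gamma$ otherwise. By (∗),
$$c_nL(x,y)=p_t(\gamma)+\big(p_t(\gamma-1)-p_t(\gamma)\big)\sum_{i=1}^\gamma\big(2^{-\delta_x(a_i)}+2^{-\delta_x(a_i')}\big). \tag{7}$$
Both distances are therefore at most $1-p_t(\gamma)$. By Lemma 5(ii), it remains to prove matching lower bounds.

(i) Let the root subtrees of $x$ be caterpillars with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ leaves. Number the leaf positions of each from the bottom. Put $a_i$ in position $i$ of the first and $a_i'$ in position $\gamma+1-i$ of the second. Then $d_x(a_i,a_i')\ge n/2$, and the sum in (7) is at most $\min(1,2^{\gamma+1-\lfloor n/2\rfloor})$. By (4), $c_nL(x,y)=p_t(\gamma)+O(1/n)$.

Suppose that the pieces of a cut of this $x$ can be joined to form $y$. Any piece with more than one leaf has some $\{a_i,a_i'\}$ as a cherry. The most recent common ancestor of these leaves is the root of $x$. So the piece is the root piece, and it consists of that cherry alone. Apart from $k=m$, only $k=m-1$ can therefore contribute to (5).

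A uniform $(m-1)$-cut keeps $a_i$ and $a_i'$ together with probability $2^{2-d_x(a_i,a_i')}/m$. By (∗), the contribution of $k=m-1$ to $c_n\mathbf U^t(x,y)$ is at most
$$\kappa_1\frac{c_n}{c_{n-1}}\cdot\frac{\gamma\,2^{2-n/2}}m=O(n^22^{-n/2}).$$
This proves (i).

(ii) The mean of $2^{-\delta_x(a)}$ under $\pi$ is $1/n$. So (4) and (7) give $\sum_xL(x,y)\le p_t(\gamma)+2/n$.

The rest of $\mathbf D^t(y,\cdot)$ is a nonnegative combination of measures $\nu_{\mathcal F}$. Here $\mathcal F$ is a forest of $k+1<n$ trees that can be joined to form $y$, with one tree distinguished. The number $\nu_{\mathcal F}(x)$ counts the cuts of $x$ whose pieces are $\mathcal F$ and whose root piece is the distinguished tree. Each such forest contains a cherry $\{a,a'\}$ of $y$. We claim that $d_x(a,a')$ has mean at most 8 when $\nu_{\mathcal F}$ is normalized to a probability measure.

This is clear for $k=0$, so let $k\ge1$. Give each tree of $\mathcal F$ an edge above its root, making $N=2n-k-1$ edges in all. A tree $x$ with its cut is specified uniquely by two choices. The first is a rooted tree on the $k+1$ pieces, recording which piece hangs from which. The second is an arrangement of the children of each piece in ordered lists along its edges.

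Suppose that edge $e$ receives $z_e$ pieces, and that piece $i$ receives $l_i$ in total, with $i=0$ the root piece. The Prüfer code gives $(k-1)!\,l_0/\prod_il_i!$ rooted trees, and each has $\prod_il_i!$ arrangements. Thus $(z_e)$ is a uniform weak composition of $k$ into $N$ parts, biased by $l_0$. For the uniform composition,
$$\frac{\mathbb E\,z_ez_{e'}}{\mathbb E\,z_{e'}}=\frac{k-1}{N+1}\quad(e\ne e'),\qquad\frac{\mathbb E\,z_e^2}{\mathbb E\,z_e}=1+\frac{2(k-1)}{N+1}.$$
Both ratios are at most 3. As $l_0$ is a sum of coordinates, each $z_e$ has mean at most 3 after biasing. The distance $d_x(a,a')$ is 2 plus two of these coordinates, which proves the claim.

Let $\mathcal A_\ell$ be the set of trees in which some cherry of $y$ has its two leaves at distance at most $\ell$. For $\ell>8$, Markov's inequality gives
$$\mathbf D^t(y,\mathcal A_\ell)\ge(1-8/\ell)\big(1-p_t(\gamma)-2/n\big).$$
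The weights $2^{2-d_x(a,a')}$ sum to 1 over the pairs with a given most recent common ancestor. So each has mean $m/\binom n2=2/n$ under $\pi$, and $\pi(\mathcal A_\ell)\le2^{\ell-1}\gamma/n\to0$. Letting $n\to\infty$ and then $\ell\to\infty$ completes the proof. ∎

The worst-case separation distances of $\mathbf U$ and $\mathbf D$ are equal, since the matrices are transposes. Taking $\gamma=\lfloor n/2\rfloor$ shows that at time $n\log n+cn+o(n)$ they converge to $1-\exp(-2e^{-c})$.

### 4.3. Limit profiles at time $n\log n$

It remains to treat $\mathbf U$, and to treat $\mathbf D$ from trees with linearly many cherries. Put $w_x(a,a')=2^{2-d_x(a,a')}$. Up to a constant factor, these are rooted versions of the weights of Pauplin (2000). Define
$$q_i(x)=\frac{2^{-i}}m\,\#\big\{\{a,a'\}:d_x(a,a')=i+2\big\},\qquad i\ge0.$$

To interpret $q(x)$, choose a uniform internal node and descend by fair coin tosses from each of its children to a leaf. Then $q(x)$ is the law of the total number of tosses. If $f(v)$ is the mean length of a descent from $v$, then $f(v)=1+\frac12(f(v')+f(v''))$ at a node with children $v',v''$. Summing over internal nodes gives $\sum_{v\ne\rm root}f(v)\le2m$. So $q(x)$ has mean at most 2, and every subsequential limit of $q(x_n)$ is a probability distribution with mean at most 2.

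For such a distribution $q$, and for $0<\rho\le\frac12$ and $\theta>0$, let $N_0,N_1,\dots$ be independent Poisson variables with means $2^{i+1}\rho q_i$. Put
$$\Lambda=e^{-4\rho\theta}\prod_{i\ge0}(1+2^{1-i}\theta)^{N_i},\qquad\Phi(q,\rho,\theta)=\mathbb E(1-\Lambda)_+.$$
Monotone convergence gives $\mathbb E\Lambda=1$. In fact, $\Lambda$ is the likelihood ratio for raising the mean of each $N_i$ by $4\rho\theta q_i$, and $\Phi$ is the total variation distance between the two Poisson sequences.

**Theorem 3.** *Let $t=n\log n+cn+o(n)$, with $c$ fixed, and let $\theta=e^{-c}$.*

(i) *If $q(x_n)\to q$ coordinatewise, then $\|\mathbf U^t(x_n,\cdot)-\pi\|_{TV}\to\Phi(q,\frac14,\theta)$.*

(ii) *If $\gamma(y_n)/n\to\rho>0$, then $\|\mathbf D^t(y_n,\cdot)-\pi\|_{TV}\to\Phi(q^*,\rho,\theta)$, where $q^*_i=(i+1)2^{-i-2}$.*

*Proof.* We first bound the transition probabilities from below. Suppose that $\gamma=\gamma(y)$ satisfies $\gamma/n\to\rho>0$. Let $S$ be a set of $j$ cherries of $y$ whose paths in $x$ are vertex-disjoint. A uniform $(m-j)$-cut of $x$ has as its pieces the members of $S$ and single leaves with probability
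$$\binom mj^{-1}\prod_{\{a,a'\}\in S}w_x(a,a').$$
Indeed, the $j$ uncut nodes must be the tops of the paths, and at every other internal node of a path the edge leading off the path must be cut.

A frame that produces $y$ has $b\le\gamma$, because each of its cherries lies at or above a different cherry of $y$. By (5) and (∗), these cuts contribute to $c_n\mathbf U^t(x,y)$ at least
$$\kappa_j\,p_t(j,\gamma)\,\frac{c_n}{c_{n-j}}\binom mj^{-1}\prod_Sw_x.$$
Different sets $S$ use different cuts. By (6), Lemma 5(i) and $c_n/c_{n-j}\sim(2n)^j$, we obtain, for fixed $J$ and uniformly in $x$,
$$c_n\mathbf U^t(x,y)\ge(1-o(1))\,e^{-4\rho\theta}\sum_{|S|\le J}\ \prod_{\{a,a'\}\in S}2\theta\,w_x(a,a'). \tag{8}$$
The sum is over sets with disjoint paths, as above.

Now let $Z=c_n\mathbf U^t(x,y)$. In case (i), take $x=x_n$ and $y$ uniform. In case (ii), take $y=y_n$ and $x$ uniform. The distance we seek equals both $\mathbb E(1-Z)_+$ and $\mathbb E(Z-1)_+$.

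We use the following law of large numbers (Aldous, 1991; Janson, 2012). In a critical Galton–Watson tree with finite offspring variance, conditioned on its size, the proportion of nodes whose descendant subtree equals a given finite tree converges in probability. The limit is the probability of that tree under the unconditioned law.

The shape of a uniform element of $\mathsf T_n$ is that of such a conditioned tree, with 0 or 2 offspring equally likely. In the unconditioned tree, both children of an internal node are leaves with probability $\frac14$, and a descent has length $l$ with probability $2^{-l-1}$. Hence $\gamma(y)/n\to\frac14$ in case (i), and $q(x)\to q^*$ in case (ii), in probability. After conditioning on the two shapes, we may assume in both cases that $q(x)\to q$ and $\gamma(y)/n\to\rho>0$.

Given the shapes, the cherries of $y$ form a uniform set of $\gamma$ disjoint pairs of leaves of $x$. Any $r$ given disjoint pairs all occur with probability $2^r(\gamma)_r/(n)_{2r}\sim(2\rho/n)^r$. There are $m2^iq_i(x)$ pairs at distance $i+2$. For fixed $\ell$, each path of length at most $\ell+2$ meets a bounded number of other such paths. By factorial moments, the numbers of cherries of $y$ at distances $2,\dots,\ell+2$ in $x$ converge jointly to $N_0,\dots,N_\ell$. The probability that two of their paths meet is $O(1/n)$.

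Let $\Lambda_{J,\ell}$ be $e^{-4\rho\theta}$ times the sum of the terms of degree at most $J$ in $\theta$ of $\prod_{i\le\ell}(1+2^{1-i}\theta)^{N_i}$. By (8), $Z$ is bounded below by a nonnegative variable that converges in law to $\Lambda_{J,\ell}$. Therefore
$$\limsup\mathbb E(1-Z)_+\le\mathbb E(1-\Lambda_{J,\ell})_+,\qquad\liminf\mathbb E(Z-1)_+\ge\mathbb E(\Lambda_{J,\ell}-1)_+.$$
As $J,\ell\to\infty$, $\Lambda_{J,\ell}$ increases to $\Lambda$. Since $\mathbb E\Lambda=1$, both bounds tend to $\Phi(q,\rho,\theta)$. ∎

**Corollary 1.** *For fixed $0<\epsilon<1$, uniformly in $x\in\mathsf T_n$,*
$$t^{\mathbf U}_{\rm mix}(x,\epsilon)=n\log n+O_\epsilon(n),\qquad t^{\mathbf D}_{\rm mix}(x,\epsilon)=n\log\gamma(x)+O_\epsilon(n).$$

*Proof.* Put $\lambda=4\rho\theta$. Since $\Lambda\ge e^{-\lambda}$, we have $\Phi\le\lambda$. By Markov's inequality, $q_0+\dots+q_3\ge\frac12$. So $N_0+\dots+N_3$ is Poisson with mean at most 8 before the means are raised, and with mean at least $\lambda/2$ afterwards. Thus $\Phi\to1$ as $\lambda\to\infty$, uniformly in $q$ and $\rho$. Likewise, $\Psi_\gamma(n\log\gamma+cn)$ tends to 0 as $c\to\infty$ and to 1 as $c\to-\infty$, uniformly in $\gamma$.

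Every sequence of starting trees has a subsequence along which $q$ and $\gamma/n$ converge. Applying Theorems 2 and 3 along such subsequences gives the result. ∎

## 5. Discussion

The random-to-root chain has cutoff from every sequence of starting trees, meaning that the leading term of its mixing time does not depend on $\epsilon$. By Corollary 1 and Theorem 2(ii), the root-to-random chain has cutoff exactly when the number of cherries tends to infinity. From a caterpillar it mixes in $(1+o(1))\,n\log(4/\epsilon)$ steps.

The profile of the random-to-root chain does depend on the starting tree. Let $Y=\sum_i2^{1-i}N_i$. Dominated convergence gives $\Phi(q,\frac14,\theta)/\theta\to\mathbb E(1-Y)_+$ as $\theta\to0$. For fully balanced trees, $q_{2i}=2^{-i-1}$, and conditioning on $N_0=0$ shows that this limit is at least $e^{-1/4}/2>0.38$. For caterpillars, $q_i=2^{-i}$ for $i\ge1$. Then $Y<1$ requires $N_1=0$, and on that event $Y$ has mean $\frac12$ and variance $\frac16$. The Cauchy–Schwarz inequality bounds the limit by $\frac12e^{-1/2}\big(\frac12+\sqrt{5/12}\big)<0.35$. Late in the cutoff window, a balanced tree is thus harder to forget than a caterpillar.

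All of these results concern the uniform distribution. They do not determine the mixing time of $\mathbf P_1$, whose eigenvalues are the squared singular values of $\mathbf U$. It would also be interesting to explain the multiplicities in Theorem 1 by an eigenbasis indexed by perfect matchings.
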